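# Hypoelliptic diffusions: semiparametric inference without a design condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypoelliptic diffusions specified by three coefficients: the drift of the smooth coordinates, the drift of the rough coordinates and the diffusion matrix. From $n$ observations with step $\Delta$, their parameters can be estimated at the rates $\sqrt{n/\Delta}$, $\sqrt{n\Delta}$ and $\sqrt n$. Existing central limit theorems require a parametric model for all three coefficients, and $n\Delta^k\to0$ for some $k$. We remove both requirements at once. For smooth Lipschitz models with a quadratic Lyapunov function, and under $\Delta\to0$ and $n\Delta\to\infty$ alone, either drift parameter is estimated with the best known parametric covariance while the other two coefficients are unknown functions. The same holds for the diffusion parameter when the rough drift is an unknown function. The main tool is a Lipschitz stability estimate, uniform in small $\Delta$, for recovering the coefficients from the transition operator. For coefficients of polynomial growth we obtain the same limits under $n\Delta^k\to0$, with $k$ arbitrary.

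## 1. Introduction

Langevin equations and many neuronal models have the form

$$
dV_t=a(V_t,U_t)\,dt,\qquad dU_t=A(V_t,U_t)\,dt+\Gamma(V_t,U_t)\,dB_t. \tag{1}
$$

Noise enters the *rough* coordinates $U$ and reaches the *smooth* coordinates $V$ through $a$. The two equations often have different standing. The first may express a physical law, such as the balance of currents across a membrane, whereas the second is a convenient description of an input about which little is known.

Ditlevsen and Samson (2019) gave $a$, $A$ and $\Gamma$ parameters $\psi$, $\varphi$ and $\sigma$. Their Theorems 1 and 2 state asymptotic normality at the three rates above when $n\Delta^2\to0$, the parameters of the other equation being known. Melnykova (2020) and Gloter and Yoshida (2020, 2021) estimated all parameters together. The latter authors also divided the variance for $\psi$ by four and reduced the variance for $\sigma$. The design condition was weakened to $n\Delta^3\to0$ by Iguchi et al. (2025), and to $n\Delta^k\to0$, for any given $k$, by Iguchi and Beskos (2025). Uchida et al. (2026) added convergence of moments under that condition. All these results are fully parametric and need a polynomially decreasing step. So does the recent theory of the exact maximum likelihood estimator for elliptic models (Nguyen, 2026).

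The two restrictions are hard to remove together. Consider the error of the trapezoidal rule,

$$
\frac{V_\Delta-V_0}{\Delta}-\frac{a(V_0,U_0)+a(V_\Delta,U_\Delta)}2 .
$$

Its standard deviation is of order $\sqrt\Delta$, which explains the fast rate for $\psi$. Its mean is of order $\Delta^2$, depends on $A$ and $\Gamma$, and has to be removed with an error $o(\sqrt{\Delta/n})$. If $\Delta=1/\log n$, no finite expansion in $\Delta$ is accurate enough. Exact centring, as in Bibby and Sørensen (1995), is available for a parametric model. When $A$ and $\Gamma$ are unknown functions, it leads to an inverse problem for a degenerate, non-reversible semigroup on an unbounded space.

We prove a stability estimate for this problem. It shows that smooth averages of the coefficients can be estimated at rate $\sqrt{n\Delta}$, with no additional discretization error, and this is enough to centre the residuals. In particular, $\psi$ is estimated at rate $\sqrt{n/\Delta}$, with a quarter of the variance of Ditlevsen and Samson (2019), without a parametric model for the second equation and without a design condition.

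The closest semiparametric work is Nishiyama (2009), on the drift of a scalar elliptic diffusion with an unknown diffusion coefficient. Recovery of coefficients from a transition operator was studied by Gobet et al. (2004) in one dimension and, through stability estimates, by Nickl (2024) for reversible elliptic diffusions on bounded domains. Our preliminary contrast combines conditional characteristic functions (Singleton, 2001) with a kernel norm for moment restrictions (Muandet et al., 2020). For coefficients of polynomial growth we extrapolate over several lags, an idea used by Stanton (1997).

Section 2 gives the assumptions. Section 3 introduces the residuals and the stability estimate, and Section 4 contains the estimators and the main theorems. All proofs are in Section 5.

## 2. Models

### 2.1. Setting and notation

In (1), let $V_t\in\mathbb R^q$ and $U_t,B_t\in\mathbb R^p$, with $q\le p$ and $d=p+q$. Put

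$$
X=(V,U),\qquad b=(a,A),\qquad C=\Gamma\Gamma^\top,\qquad S=(\partial_ua)\,C\,(\partial_ua)^\top .
$$

The law of $X$ depends only on $c=(a,A,C)$, so we take $\Gamma=C^{1/2}$. The statistical model is a known set $\mathcal C$ of such triplets, in general of infinite dimension, which contains the true value $c_0$. We observe a stationary solution at the times $i\Delta$, $0\le i\le n$, and call the observations $X_i$. Throughout, $\Delta=\Delta_n\le1$ and $T=n\Delta$.

Let $P_t^c$ be the semigroup and $L_c=b\cdot\partial_x+\frac12\operatorname{tr}(C\partial_u^2)$ the generator. We omit the index when $c=c_0$. The true invariant law, and its density, are denoted by $\nu$, and $\nu_n(F)=n^{-1}\sum_{i<n}F(X_i)$.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. A family of smooth functions is *bounded in $\mathcal P$* if, for every multi-index $\alpha$, there are $K$ and $l$ such that $|\partial^\alpha F|\le K\langle x\rangle^l$ for all its members. It is *bounded in $\mathcal P_l$* if the same exponent $l$ serves for all $\alpha$. Constants $K$ may depend on $c_0$ and $\mathcal C$, but never on $c$, $n$ or $\Delta$.

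### 2.2. Hypoellipticity and ergodicity

The main theorem uses the following conditions, with some $\kappa\in(0,1]$ common to all $c\in\mathcal C$.

**(C1)** $C\ge\kappa I$, and the matrix formed by the first $q$ columns of $\partial_ua$ stays in a fixed compact convex set of invertible matrices.

**(C2)** The family $\{(b(0),\partial_xb,C):c\in\mathcal C\}$ is bounded in $\mathcal P_0$.

**(C3)** For each $c$ there is a $C^2$ function $H$ such that

$$
\kappa\langle x\rangle^2\le H\le\kappa^{-1}\langle x\rangle^2,\quad |\partial_xH|\le\kappa^{-1}\langle x\rangle,\quad |\partial_x^2H|\le\kappa^{-1},\quad b\cdot\partial_xH\le\kappa^{-1}-\kappa H .
$$

For $q=1$, the second part of (C1) asks that $\partial_{u_1}a$ have a fixed sign and stay away from zero. Our second theorem needs only the following condition, which is implied by (C1)–(C3); see Lemma 2.

**(C4)** The family $\{(a,A,C,C^{-1},S^{-1}):c\in\mathcal C\}$ is bounded in $\mathcal P$. The true process is ergodic, and $\nu$ has full support and moments of all orders.

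We call $a$ *parametric* if the first component of every $c\in\mathcal C$ is $a(\cdot;\psi)$ for some $\psi$ in a compact set, and the following hold:

- $a(x;\psi)$ is smooth, and $\psi\mapsto a(\cdot;\psi)$ is one-to-one;
- the true value $\psi_0$ is an interior point;
- the functions $\partial_\psi^ja(\cdot;\psi)$, $j\le2$, form a bounded family in $\mathcal P$.

The same definition applies to $A(\cdot;\varphi)$ and $C(\cdot;\sigma)$.

### 2.3. Two examples

*Oscillator with unknown forces.* Let $p=q=1$, $a=\psi_1u+\psi_2\tanh v$ and $A=-v-u+A_1(v,u)$. Here $\psi$ lies in a compact subset of $(0,\infty)\times\mathbb R$, while $A_1$ and $C\ge\kappa$ are arbitrary members of a bounded subset of $\mathcal P_0$. The linear part of the drift is stable. Hence (C1)–(C3) hold for small $\kappa$, with $H$ equal to one plus a quadratic form.

*FitzHugh–Nagumo model.* Here $a=(v-v^3-u+s)/\psi$, so (C2) fails. With the usual linear $A$ and constant $C$, the process is ergodic with moments of all orders (León and Samson, 2018). Its invariant law has full support, because every smooth curve $v(t)$ is produced by some control. Thus (C4) holds for any class that contains this model and satisfies the boundedness requirement.

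## 3. Discretization

### 3.1. Residuals and their moments

For a step $h\le1$ and states $x=(v,u)$ and $x'=(v',u')$, define the residuals $Z_c^k(h;x,x')$ by

$$
\begin{aligned}
Z_c^1&=\frac{v'-v}h-\frac{a(x)+a(x')}2,& Z_c^2&=\frac{u'-u}h-A(x),\\
Z_c^3&=\frac{(u'-u)(u'-u)^\top}h-C(x),\qquad& Z_c^4&=\frac{12}h\,Z_c^1(Z_c^1)^\top-S(x).
\end{aligned}
$$

Their conditional means are $\zeta_c^k(h,x)=\mathbb E_c\{Z_c^k(h;x,X_h)\mid X_0=x\}$. Set $e_1=2$ and $e_2=e_3=e_4=1$.

We measure errors in the coefficients through smooth averages. A *discrepancy* is a quantity

$$
D(c)=\sup\big|\nu\big[G\,P_t\{F\cdot\partial^\alpha(c-c_0)\}\big]\big|, \tag{2}
$$

where $t$ ranges over $[0,1]$, $\alpha$ over a given finite set, and $F,G$ over given bounded subsets of $\mathcal P$.

**Proposition 1 (Moments).**

(a) *Assume (C4). With coefficients evaluated at $X_0$, let*

$$
z=h^{-1/2}\,\Gamma B_h,\qquad z'=h^{-3/2}(\partial_ua)\Gamma\int_0^h(h/2-s)\,dB_s .
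$$

*Given $X_0$, these are independent centred Gaussian vectors with covariances $C$ and $S/12$. At $c=c_0$ and $(x,x')=(X_0,X_h)$,*

$$
(h^{-1/2}Z^1,\ h^{1/2}Z^2,\ Z^3,\ Z^4)=(z',\ z,\ zz^\top-C,\ 12z'z'^\top-S)+O(\sqrt h) \tag{3}
$$

*in every $L^r$, $r<\infty$. Moreover, $h\mapsto h^{-e_k}\zeta_{c_0}^k(h,\cdot)$ extends to a smooth map from $[0,1]$ to $L^2(\nu)$.*

(b) *Assume (C1)–(C3). The functions $h^{-e_k}\zeta_c^k(h,\cdot)$ form a bounded family in $\mathcal P$. For every bounded subset of $\mathcal P$ there is a discrepancy $D$ such that, for all $w$ in this subset,*

$$
\big|\nu\big[w\{\zeta_c^k(h,\cdot)-\zeta_{c_0}^k(h,\cdot)\}\big]\big|\le Kh^{e_k}D(c).
$$

### 3.2. Recovering the coefficients from one transition

Let $\Xi$ consist of the coordinate vectors of $\mathbb R^d$ and their pairwise sums. Put $f(x)=(e^{\mathrm i\xi\cdot x})_{\xi\in\Xi}$, regarded as a real vector, and

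$$
m_c=\Delta^{-1}(P_\Delta^cf-P_\Delta f).
$$

For $\epsilon>0$, let $\mathcal G_\epsilon$ be the set of $C^d$ functions $g$, of the same dimension as $f$, with $|\partial^\alpha g(x)|\le e^{\epsilon|x|^2/2}$ for $|\alpha|\le d$.

**Proposition 2 (Stability).** *Assume (C1)–(C3) and let $\epsilon>0$. There is $\Delta_0>0$ such that, for every discrepancy $D$,*

$$
D(c)\le K\sup_{g\in\mathcal G_\epsilon}|\nu(g\cdot m_c)|\qquad\text{for all }c\in\mathcal C\text{ and }\Delta\le\Delta_0 .
$$

The bound has no remainder in $\Delta$. To leading order, $m_c$ is the average of $P_s(L_c-L)f$ over $0\le s\le\Delta$, and such an average cannot detect oscillations of period $\Delta$. The proof excludes these by iterating the transition until hypoelliptic smoothing has taken effect.

## 4. Estimation from complete observations

### 4.1. Estimators

We first estimate the whole triplet. Let $R_i(c)=f(X_{i+1})-P_\Delta^cf(X_i)$, and define $Q_n\ge0$ by

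$$
Q_n(c)^2=\frac1{T^2}\sum_{i,j<n}e^{\epsilon|X_i|^2+\epsilon|X_j|^2-|X_i-X_j|}\,R_i(c)\cdot R_j(c). \tag{4}
$$

Choose $\tilde c\in\mathcal C$ with $Q_n(\tilde c)\le\inf_{\mathcal C}Q_n+1/n$. The choice can be made measurably within a countable dense subset, since $Q_n$ is continuous for locally uniform convergence. The parametric components of $\tilde c$ give preliminary values $\tilde\psi$, $\tilde\varphi$ or $\tilde\sigma$.

Whenever the relevant coefficients are parametric, define the weights

$$
\begin{aligned}
w_1&=12(\partial_\psi a)^\top S^{-1},& (w_3Z)_j&=\tfrac12\operatorname{tr}\{C^{-1}(\partial_{\sigma_j}C)C^{-1}Z\},\\
w_2&=(\partial_\varphi A)^\top C^{-1},\qquad& (w_4Z)_j&=\tfrac12\operatorname{tr}\{S^{-1}(\partial_{\sigma_j}S)S^{-1}Z\}.
\end{aligned}
$$

We write $w_k$ for their values at $c_0$ and $\tilde w_k$ for their values at $\tilde c$. The information matrices are

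$$
I_1=\nu(w_1\partial_\psi a),\quad I_2=\nu(w_2\partial_\varphi A),\quad I_3=\nu(w_3\partial_\sigma C),\quad I_4=\nu(w_4\partial_\sigma S).
$$

Those among $I_1,I_2,I_3$ that are defined are assumed invertible. The estimating functions are

$$
\Psi_k=\frac1n\sum_{i<n}\tilde w_k(X_i)\big\{Z_c^k(\Delta;X_i,X_{i+1})-\zeta_{\tilde c}^k(\Delta,X_i)\big\}. \tag{5}
$$

For $k=1,2,3,4$, they depend on $c$ only through $\psi$, $\varphi$, $\sigma$ and $(\psi,\sigma)$, respectively.

**Definition 1.** The estimators $\hat\psi$, $\hat\varphi$, $\check\sigma$ and $\hat\sigma$ solve

$$
\Psi_1(\hat\psi)=0,\qquad\Psi_2(\hat\varphi)=0,\qquad\Psi_3(\check\sigma)=0,\qquad\Psi_3(\hat\sigma)+\Psi_4(\hat\psi,\hat\sigma)=0 .
$$

In each case we take a root nearest to the preliminary value, or that value itself if there is no root.

Under (C4) we use a version that does not involve the semigroup.

**Definition 2.** Fix an integer $J\ge0$ and put $\ell=\lceil\Delta^{-1/2}\rceil$. In (4), take $\epsilon=0$ and replace $P_\Delta^cf$ by $f+\Delta L_cf$. In (5), sum over $i<n-J\ell$ and replace $\zeta_{\tilde c}^k(\Delta,X_i)$ by

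$$
\sum_{j=1}^J\lambda_{kj}\,Z_c^k(j\ell\Delta;X_i,X_{i+j\ell}),\qquad
\lambda_{kj}=(j\ell)^{-e_k}\prod_{\substack{1\le j'\le J\\ j'\ne j}}\frac{1/\ell-j'}{j-j'} .
$$

The *extrapolated estimators* are then obtained as in Definition 1.

### 4.2. Theoretical properties of the estimators

Below, $\epsilon_0>0$ depends only on $d$ and the constants in (C1)–(C3). Its value is given in Lemma 4.

**Proposition 3 (Preliminary estimator).** *Let $\Delta\to0$ and $n\Delta\to\infty$.*

(a) *Under (C1)–(C3), with $0<\epsilon\le\epsilon_0$, every discrepancy satisfies $D(\tilde c)=O_P(T^{-1/2})$.*

(b) *In the setting of (a), and also under (C4) for the version in Definition 2, $\tilde c\to c_0$ in probability, locally uniformly with all derivatives. The preliminary parameter values are consistent.*

Our main result is the following.

**Theorem 1.** *Assume (C1)–(C3), let $0<\epsilon\le\epsilon_0$, and suppose only that $\Delta\to0$ and $n\Delta\to\infty$. The estimators of Definition 1 have the following limits. In each statement, the coefficients that are not declared parametric may be unknown functions.*

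(a) *If $a$ is parametric, then*

$$
\sqrt{n/\Delta}\,(\hat\psi-\psi_0)\xrightarrow{\mathcal D}\mathcal N(0,I_1^{-1}),\qquad I_1=12\,\nu\{(\partial_\psi a)^\top S^{-1}\partial_\psi a\}.
$$

(b) *If $A$ is parametric, then $\sqrt{n\Delta}\,(\hat\varphi-\varphi_0)\xrightarrow{\mathcal D}\mathcal N(0,I_2^{-1})$.*

(c) *If $C$ is parametric, then $\sqrt n\,(\check\sigma-\sigma_0)\xrightarrow{\mathcal D}\mathcal N(0,I_3^{-1})$.*

(d) *If $a$ and $C$ are parametric, then $\sqrt n\,(\hat\sigma-\sigma_0)\xrightarrow{\mathcal D}\mathcal N\{0,(I_3+I_4)^{-1}\}$.*

*Estimators of different parameters converge jointly, with independent limits.*

**Theorem 2.** *Assume (C4), and let $\Delta\to0$, $n\Delta\to\infty$ and $n\Delta^{J+2}\to0$. Then all conclusions of Theorem 1 hold for the extrapolated estimators.*

The covariances in (a), (b) and (d) are exactly those obtained for fully parametric models by Gloter and Yoshida (2021), Iguchi and Beskos (2025) and Uchida et al. (2026). Compared with those estimators, nothing is lost asymptotically by leaving the other coefficients unspecified. Theorem 1 also applies to a fully parametric class satisfying (C1)–(C3), and there it removes the design condition.

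We assume stationarity and infinitely many derivatives, and the class $\mathcal C$ has to be known, as a compact parameter set would be. The FitzHugh–Nagumo model is covered by Theorem 2 only. We do not claim the gain $I_4$ when $a$ is an unknown function, and we do not study lower bounds or the numerical minimization of (4).

## 5. Supplementary material: proofs

### 5.1. Technical lemmas

Lemmas 1–3 assume (C1)–(C3). We write $X_t^x$ for the solution started at $x$, and $\phi_t$ for the flow of $\dot x=b(x)$. For $\beta\in\mathbb R^d$ and a symmetric $p\times p$ matrix $\Lambda$, set

$$
M_t(x)(\beta,\Lambda)=\{\beta\cdot\partial_x+\tfrac12\operatorname{tr}(\Lambda\partial_u^2)\}P_t^cf(x).
$$

Thus $(L_c-L)P_t^cf=M_t(c-c_0)$.

**Lemma 1.** *Uniformly in $c\in\mathcal C$ and $t\le1$, the operator $P_t^c$ preserves boundedness in $\mathcal P$ and in $\mathcal P_l$. For $F\in\mathcal P$,*

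$$
P_t^cF-P_tF=\int_0^tP_{t-s}(L_c-L)P_s^cF\,ds. \tag{6}
$$

*For all sufficiently small $t$, the matrices $M_t$ have left inverses $M_t^+$ that form a bounded family in $\mathcal P_0$.*

*Proof.* Under (C2), the standard estimates for stochastic flows (Kunita, 1990) give $\|X_t^x\|_{L^r}\le K\langle x\rangle$, $\|\partial_x^\alpha X_t^x\|_{L^r}\le K$ for $|\alpha|\ge1$, and

$$
\|X_t^x-\phi_t(x)\|_{L^r}+\|\partial_xX_t^x-I\|_{L^r}+\|\partial_x^2X_t^x\|_{L^r}\le K\sqrt t,
$$

uniformly in $x$ and $c$. Differentiating under the expectation proves the first claim. We have $\partial_tP_t^cF=L_cP_t^cF=P_t^cL_cF$, and (6) follows by differentiating $P_{t-s}P_s^cF$ in $s$.

The same estimates show that the $\xi$-component of $M_t(x)(\beta,\Lambda)$ is

$$
e^{\mathrm i\xi\cdot\phi_t(x)}\big\{\mathrm i\xi\cdot\beta-\tfrac12\xi_u^\top\Lambda\xi_u+O\big(\sqrt t\,|(\beta,\Lambda)|\big)\big\},
$$

uniformly in $x$ and $c$. The numbers $\xi\cdot\beta$ and $\xi_u^\top\Lambda\xi_u$, $\xi\in\Xi$, determine $(\beta,\Lambda)$. Hence $M_t^\top M_t$ is uniformly positive definite for small $t$. Since $M_t$ is bounded in $\mathcal P_0$, so is $M_t^+=(M_t^\top M_t)^{-1}M_t^\top$. ∎

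The next two lemmas concern the true model. The adjoint of $L$ for Lebesgue measure is $L^*=\tilde L+b_*$, with $b_*\in\mathcal P_0$. Here $\tilde L$ generates a diffusion $Y$ with the same diffusion matrix as $X$, whose drift is $-b$ plus a function in $\mathcal P_0$.

**Lemma 2.** *There is $\lambda_0>0$, depending only on $d$ and the constants in (C1)–(C3), such that for $0<\lambda\le\lambda_0$ and $t\le1$,*

$$
P_t\exp(\lambda e^{\kappa t/2}H)\le Ke^{\lambda H},\qquad
\mathbb E\,e^{-\lambda H(Y_t^y)}\le K\exp\{-\lambda e^{\kappa t/2}H(y)\}. \tag{7}
$$

*Put $\gamma=\lambda_0\kappa^2/8$, $W_0=e^{\gamma H}$ and $W_1=e^{\gamma\kappa^2H/2}$. There is a smooth transition density, and for $0<\tau\le t\le1$,*

$$
|\partial_y^\alpha p_t(x,y)|\le K_{\alpha,\tau}\,W_0(x)/W_1(y). \tag{8}
$$

*The invariant law is unique, and its density satisfies*

$$
\nu(x)\ge K_0^{-1}e^{-K_0|x|^2},\qquad|\partial^\alpha\nu|\le K_\alpha W_0^{-4},\qquad\partial_x\log\nu\in\bigcap_{r<\infty}L^r(\nu). \tag{9}
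$$

*Finally, for $|F|\le W_0$ and $t\ge0$,*

$$
|P_tF-\nu(F)|\le Ke^{-t/K}W_0. \tag{10}
$$

*Proof.* By (C2) and (C3), for all small $\lambda>0$,

$$
Le^{\lambda H}\le\lambda(K-\kappa H/2)e^{\lambda H},\qquad\tilde Le^{-\lambda H}\le\lambda(K-\kappa H/2)e^{-\lambda H}.
$$

Therefore $\exp\{\lambda e^{\kappa s/2}H(X_s^x)-Ks\}$ and $\exp\{-\lambda e^{\kappa(t-s)/2}H(Y_s^y)-Ks\}$ are supermartingales on $[0,t]$. This proves (7). The remaining claims rest on three published results.

*Integration by parts.* Consider an equation with smooth coefficients whose derivatives of positive order are bounded. Suppose that the sum of $EE^\top(x)$, over the diffusion vector fields $E$ and their brackets with the Stratonovich drift, is bounded below by a multiple of a negative power of $\langle x\rangle$. Then the transition density is smooth, and for $\tau\le t\le1$ and $F\in C_c^\infty$,

$$
\mathbb E\,\partial^\alpha F(X_t^x)=\mathbb E\{F(X_t^x)\Phi_\alpha\},\qquad\|\Phi_\alpha\|_{L^r}\le K\langle x\rangle^l, \tag{11}
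$$

with $K,l$ depending on $\alpha,r,\tau$ (Kusuoka and Stroock, 1985, Theorem 2.17 and Corollary 3.25; Nualart, 2006, Section 2.1).

In our case the fields are the columns of $(0,\Gamma)$. Their brackets with the drift are, up to sign, the columns of $((\partial_ua)\Gamma,O(\langle x\rangle))$. By (C1), the sum is at least $K^{-1}\langle x\rangle^{-2}I$, so (11) holds. Apply it with the index $\alpha+(1,\dots,1)$ to approximations of the indicator of the orthant with vertex $y$ that points away from the origin. This gives

$$
|\partial_y^\alpha p_t(x,y)|\le K\langle x\rangle^l\,\mathbb P(|X_t^x|\ge|y|)^{1/2}. \tag{12}
$$

By (7), the probability is at most $KW_0(x)e^{-\gamma\kappa|y|^2}$, and (8) follows.

*Lower bound.* Suppose that $p=q$, that (C2) holds, that $C\ge\kappa I$, and that $\partial_ua$ stays in a closed convex set of invertible matrices. Then

$$
p_1(x,y)\ge K^{-1}\exp\{-K|y-\phi_1(x)|^2\} \tag{13}
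$$

by Delarue and Menozzi (2010, Theorem 1.1); see also Chaudru de Raynal et al. (2023, Theorem 1.1). If $q<p$, append to $V$ the time integrals of the last $p-q$ coordinates of $U$. The enlarged matrix $\partial_ua$ is block triangular and meets the hypothesis by (C1). Integrating out the added coordinates gives (13) again.

*Harris' theorem.* Suppose that $P_1W\le W/2+K$ for some $W\ge1$, and that $P_1$ has a common minorant on each sublevel set of $W$. Then there is a unique invariant law, it integrates $W$, and convergence to it is geometric in the $W$-weighted supremum norm (Hairer and Mattingly, 2011). By (7) and (13), this applies to $W=e^{\lambda H}$ for every $0<\lambda\le\lambda_0$. Together with (7), it gives (10) and $\nu(e^{\lambda_0H})<\infty$.

Now use $\nu(y)=\int p_1(x,y)\,\nu(dx)$. The lower bound in (9) follows from (13). By (12) and the Cauchy–Schwarz inequality,

$$
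|\partial^\alpha\nu(y)|\le K\nu(|x|\ge|y|)^{1/2}\le Ke^{-\lambda_0\kappa|y|^2/2}\le KW_0(y)^{-4}.
$$

Finally, integrating (11) against $\nu$ gives $|\nu(\partial_jF)|\le K\|F\|_{L^{r/(r-1)}(\nu)}$ for $r>1$. By duality, $\partial_j\nu/\nu\in L^r(\nu)$. ∎

Let $P_t^*\eta(y)=\int\eta(x)p_t(x,y)\,dx$, with $P_0^*$ the identity. For an integer $r\ge2d$, let $\mathbb B_r$ be the Banach space of scalar or vector $C^r$ functions for which both norms

$$
|\eta|_r=\nu(|\eta/\nu|^rW_0)^{1/r},\qquad[\eta]_r=\max_{|\alpha|\le r}\sup_xW_1|\partial^\alpha\eta|
$$

are finite. Their sum is denoted by $\|\eta\|_r$.

**Lemma 3.** *The following hold, with constants that may depend on $r$.*

(a) *Let $0<t\le1$, and let $N$ range over a bounded subset of $\mathcal P_1$. For each of the two norms, $P_t^*$ has operator norm at most $K$, and $\eta\mapsto NP_t^*\eta$ has operator norm at most $Kt^{-1/2}$.*

(b) *For $t,t'\in[\tau,1]$,*

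$$
[P_t^*\eta]_r\le K_\tau|\eta|_r,\qquad|(P_t^*-P_{t'}^*)\eta|_r\le\omega_\tau(|t-t'|)\,|\eta|_r,
$$

*where $\omega_\tau(s)\to0$ as $s\to0$.*

(c) *For $|\alpha|<r$, we have $|\partial^\alpha\eta|\le K\|\eta\|_r\,\nu^{1-(2|\alpha|+2)/r}$.*

(d) *For fixed $\alpha$, the functions $\partial^\alpha\{FP_t^*(G\nu)\}$ are bounded in $\mathbb B_r$ when $t\in[0,1]$ and $F,G$ range over bounded subsets of $\mathcal P$.*

*Proof.* (a) By invariance, $\nu(x)p_t(x,y)/\nu(y)$ is a probability density in $x$. Jensen's inequality gives, for $F\ge0$,

$$
\nu(|P_t^*\eta/\nu|^rF)\le\nu(|\eta/\nu|^rP_tF).
$$

Take $F=W_0$, and then $F=\langle x\rangle^rW_0\le Kt^{-r/2}W_0^{1+\kappa t/2}$. The claims for $|\cdot|_r$ follow from (7).

For the other norm, use the Feynman–Kac formula

$$
P_t^*\eta(y)=\mathbb E\Big\{\eta(Y_t^y)\exp\int_0^tb_*(Y_s^y)\,ds\Big\}.
$$

The derivatives of the flow of $Y$ have bounded moments. Differentiation, the Cauchy–Schwarz inequality and (7) therefore give, for $|\alpha|\le r$,

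$$
|\partial^\alpha P_t^*\eta(y)|\le K[\eta]_r\{\mathbb E\,W_1(Y_t^y)^{-2}\}^{1/2}\le K[\eta]_rW_1(y)^{-1-\kappa t/2}.
$$

It remains to note that $\langle y\rangle\le Kt^{-1/2}W_1(y)^{\kappa t/2}$.

(b) By (8) and Hölder's inequality, $[P_t^*\eta]_r\le K_\tau\int|\eta|W_0\,dx\le K_\tau|\eta|_r$. Next, the measure $|p_t-p_{t'}|(x,y)\nu(x)\,dx$ has mass at most $2\nu(y)$. Hölder's inequality for this measure yields

$$
|(P_t^*-P_{t'}^*)\eta|_r^r\le2^{r-1}|\eta|_r^r\,\sup_x\frac1{W_0(x)}\int|p_t-p_{t'}|(x,y)\,W_0(y)\,dy.
$$

With $\theta=e^{-\kappa\tau/2}<1$, (7) gives $P_tW_0\le KW_0^\theta$ and $P_tW_0^{1/\theta}\le KW_0$ for $t\in[\tau,1]$. The first bound makes the expression under the supremum uniformly small for $x$ outside a large ball. For $x$ inside that ball, the second bound makes the contribution of large $y$ uniformly small. On the remaining compact set, $p_t(x,y)$ is uniformly continuous in $(t,x,y)$.

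(c) By (9), the gradient of $\nu^{1/r}$ lies in $L^r(dx)$. Since $r\ge2d$, Morrey's inequality gives $|\nu^{1/r}(x)-\nu^{1/r}(y)|\le K|x-y|^{1/2}$ for $|x-y|\le1$. Let $O$ be the ball with centre $x$ and radius $\varrho=\min\{1,\nu(x)^{2/r}\}$. Then $\nu\le K\nu(x)$ on $O$, so

$$
\|\eta\|_{L^r(O,dx)}\le K\nu(x)^{1-1/r}|\eta|_r.
$$

On $O$, the function $\eta$ differs from its Taylor polynomial of degree $r-1$ by at most $K\varrho^r[\eta]_r$. All norms on polynomials of that degree are equivalent, so rescaling gives

$$
\varrho^{|\alpha|}|\partial^\alpha\eta(x)|\le K\{\varrho^{-d/r}\|\eta\|_{L^r(O,dx)}+\varrho^r[\eta]_r\}\le K\|\eta\|_r\,\nu(x)^{1-2/r}.
$$

As $\nu$ is bounded, $\varrho$ is comparable to $\nu(x)^{2/r}$, and (c) follows.

(d) By (9), the functions $G\nu$ are bounded in every $\mathbb B_{r'}$. Apply (a) and (c) with $r'$ large, and absorb polynomial factors using $\nu\le KW_0^{-4}$. The functions in (d), and their derivatives up to order $r$, are then bounded by $K\nu^{1-1/(2r)}$. This bounds both norms, because $\int\nu^{1/2}W_0\,dx$ and $\sup\nu^{1/2}W_1$ are finite. ∎

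For a positive weight $\varpi$, let $\mathbb H_\varpi$ be the reproducing kernel Hilbert space of

$$
\mathsf k(x,y)=\varpi(x)\varpi(y)e^{-|x-y|}.
$$

The Fourier transform of $e^{-|x|}$ is proportional to $(1+|\xi|^2)^{-(d+1)/2}$. Hence $\|g\|_{\mathbb H_\varpi}$ is proportional to the Sobolev norm of $g/\varpi$ of order $(d+1)/2$, and

$$
\|g\|_{\mathbb H_\varpi}\le K\max_{|\alpha|\le d}\|\partial^\alpha(g/\varpi)\|_{L^2(dx)}. \tag{14}
$$

Vector functions are treated componentwise. Let $\mathcal F_i$ be the history up to time $i\Delta$.

**Lemma 4.**

(a) *Let $\nu(\varpi^4)<\infty$ and $j\ge1$. Suppose that $\xi_i$ is $\mathcal F_{i+j}$-measurable, $\mathbb E(\xi_i\mid\mathcal F_i)=0$ and $\|\xi_i\|_{L^4}\le s$. Then*

$$
\mathbb E\sup_{\|g\|_{\mathbb H_\varpi}\le1}\Big|\frac1n\sum_{i<n}g(X_i)\xi_i\Big|^2\le\frac{Kjs^2}n .
$$

(b) *Assume (C1)–(C3), and let $\varpi=e^{\epsilon|x|^2}$ with $0<\epsilon\le\epsilon_0:=\gamma\kappa/2$. Then $\nu(\varpi^4)<\infty$ and*

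$$
\mathbb E\sup_{\|g\|_{\mathbb H_\varpi}\le1}|\nu_n(g)-\nu(g)|^2\le K/T.
$$

*Proof.* In (a), the supremum is the squared norm of $n^{-1}\sum_i\mathsf k(X_i,\cdot)\xi_i$. Each summand has second moment at most $Ks^2$, and summands at least $j$ apart are orthogonal.

In (b), we have $\varpi^2\le W_0$ and $\nu(W_0^2)<\infty$. The supremum is the squared norm of the centred average of the $\mathsf k(X_i,\cdot)$. The expected inner product of two centred terms at time distance $t$ is

$$
\int\big[\{P_t\mathsf k(x,\cdot)\}(x)-\nu\{\mathsf k(x,\cdot)\}\big]\,\nu(dx).
$$

By (10), its modulus is at most $Ke^{-t/K}\nu(W_0^2)$. Summation over pairs gives $K/(n\Delta)$. ∎

We shall also use that, under (C4), $\nu_n(F)\to\nu(F)$ in probability for $F\in\mathcal P$ when $\Delta\to0$ and $T\to\infty$. This follows from the ergodic theorem and $\|F(X_t)-F(X_0)\|_{L^1}\le K\sqrt t$ for $t\le1$.

### 5.2. Proof of the moment formulas (Proposition 1)

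Integration by parts and Itô's formula give

$$
Z^1=\frac1h\int_0^h(h/2-s)\{La(X_s)\,ds+((\partial_ua)\Gamma)(X_s)\,dB_s\}.
$$

Freeze the coefficients at $X_0$, here and in $U_h-U_0$. The Burkholder inequality and the moment assumptions give (3). The conditional law of $(z,z')$ follows from $\int_0^h(h/2-s)\,ds=0$ and $\int_0^h(h/2-s)^2\,ds=h^3/12$.

The next argument holds in $L^2(\nu)$ for $c=c_0$ under (C4). Under (C1)–(C3) it holds at each $x$ and for every $c$, as does (3) for the process started at $x$. In both settings, Itô's formula shows that $h\mapsto P_h^cG$ is smooth for $G\in\mathcal P$, with derivatives $P_h^cL_c^jG$.

By the form of the residuals, $\Phi(h)=h^3\zeta_c^k(h,\cdot)$ is a finite sum of terms

$$
h^l\,F_c\,P_h^cG_c,\qquad l\ge0, \tag{15}
$$

where $F_c$ and $G_c$ are fixed polynomials in $x$, $c$ and the derivatives of $c$. Every derivative of $\Phi$ has the same form. Moreover,

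$$
\zeta_c^1=\frac1h\int_0^hP_s^ca\,ds-\frac{a+P_h^ca}2=O(h^2),\qquad\zeta_c^2=\frac1h\int_0^hP_s^cA\,ds-A=O(h),
$$

while $\zeta_c^3$ and $\zeta_c^4$ are $O(\sqrt h)$ by (3). In every case $\Phi(h)=o(h^{e_k+2})$. Taylor's formula now gives

$$
h^{-e_k}\zeta_c^k(h,\cdot)=\frac1{(e_k+2)!}\int_0^1(1-s)^{e_k+2}\,\Phi^{(e_k+3)}(sh)\,ds. \tag{16}
$$

This proves the smoothness in (a) and, by Lemma 1, the boundedness in (b).

For the last claim, (6) gives

$$
\begin{aligned}
F_cP_t^cG_c-F_{c_0}P_tG_{c_0}={}&(F_c-F_{c_0})P_t^cG_c+F_{c_0}P_t(G_c-G_{c_0})\\
&+F_{c_0}\int_0^tP_{t-s}(L_c-L)P_s^cG_c\,ds.
\end{aligned}
$$

Each of $F_c-F_{c_0}$, $G_c-G_{c_0}$ and $(L_c-L)P_s^cG_c$ is a finite sum of terms $F\cdot\partial^\alpha(c-c_0)$, with $F$ bounded in $\mathcal P$. After multiplication by $w$ and integration against $\nu$, all terms are therefore bounded by a discrepancy (2). Inserting this in (15) and (16) completes the proof. ∎

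### 5.3. Proof of the stability estimate (Proposition 2)

Fix $r\ge2d+3$ so large that

$$
K_0(d+1)(2d+6)/r\le\epsilon/4, \tag{17}
$$

with $K_0$ from (9). We shall next choose $\tau\le1/3$, and then $\Delta_0\le\tau$.

*Step 1: an exact identity.* Put $\chi_s=M_s(c-c_0)$ and $\chi=\chi_\Delta$. For small $\Delta$, Lemma 1 gives $c-c_0=M_\Delta^+\chi$. The functions $L_cf$ are bounded in $\mathcal P_1$, so

$$
\partial_s\chi_s=(L_c-L)P_s^cL_cf=N_s\chi,\qquad N_s=(\partial_sM_s)M_\Delta^+,
$$

where the matrices $N_s$ form a bounded family in $\mathcal P_1$. By (6),

$$
m_c=\frac1\Delta\int_0^\Delta P_{\Delta-s}\chi_s\,ds,\qquad\chi_s=\chi-\int_s^\Delta N_{s'}\chi\,ds'. \tag{18}
$$

Integrating the derivative of $s\mapsto P_{\Delta-s}\chi_s$ gives

$$
\chi-P_\Delta\chi_0=-\Delta Lm_c+\int_0^\Delta P_{\Delta-s}(N_s\chi)\,ds.
$$

Substituting the expression for $\chi_0$ from (18), we obtain

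$$
\chi-P_\Delta\chi=-\Delta Lm_c+\int_0^\Delta(P_{\Delta-s}-P_\Delta)(N_s\chi)\,ds. \tag{19}
$$

Let $k_0=\lceil\tau/\Delta\rceil$ and $t_*=k_0\Delta\in[\tau,2\tau]$. Apply $P_{k\Delta}$ to (19) and sum over $0\le k<k_0$. The left side becomes $\chi-P_{t_*}\chi$. Use (18) to express $P_{t_*}\chi-P_{t_*}m_c$. The result is

$$
\chi=\mathcal Rm_c+\mathcal K_1\chi+\mathcal K_2\chi, \tag{20}
$$

where

$$
\begin{aligned}
\mathcal Rm&=P_{t_*}m-\Delta\sum_{k=0}^{k_0-1}P_{k\Delta}Lm,\\
\mathcal K_1\chi&=\sum_{k=1}^{k_0}\int_0^\Delta(P_{k\Delta-s}-P_{k\Delta})(N_s\chi)\,ds+\frac1\Delta\int_0^\Delta\!\!\int_s^\Delta P_{t_*+\Delta-s}(N_{s'}\chi)\,ds'\,ds,\\
\mathcal K_2\chi&=\frac1\Delta\int_0^\Delta(P_{t_*}-P_{t_*+s})\chi\,ds.
\end{aligned}
$$

*Step 2: the adjoint equation.* Functions in $\mathbb B_r$ have Gaussian decay, together with their derivatives up to order $r$. We may therefore take adjoints when pairing them with functions in $\mathcal P$.

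The adjoint of $\chi\mapsto P_t(N_s\chi)$ is $N_s^\top P_t^*$. By Lemma 3(a), the operator norm of $\mathcal K_1^*$, for either $|\cdot|_r$ or $[\cdot]_r$, is at most

$$
K\int_0^{t_*}t^{-1/2}\,dt+K\Delta\tau^{-1/2}\le K\sqrt\tau,
$$

where $K$ does not depend on $\tau$. Fix $\tau$ so that this is at most $1/4$. By Lemma 3(b), we can then fix $\Delta_0$ so that, for $\Delta\le\Delta_0$,

$$
|\mathcal K_2^*\eta|_r\le\tfrac18|\eta|_r,\qquad[\mathcal K_2^*\eta]_r\le2K_\tau|\eta|_r.
$$

For the equivalent norm $|\eta|_r+[\eta]_r/(16K_\tau)$ on $\mathbb B_r$, the operator $\mathcal K_1^*+\mathcal K_2^*$ thus has norm at most $1/2$. Consequently, for every $\mu\in\mathbb B_r$, the equation

$$
\eta-\mathcal K_1^*\eta-\mathcal K_2^*\eta=(M_\Delta^+)^\top\mu
$$

has a solution with $\|\eta\|_r\le K\|\mu\|_r$. Pairing (20) with $\eta$ gives

$$
\int\mu\cdot(c-c_0)\,dx=\int\eta\cdot\mathcal Rm_c\,dx=\nu(g\cdot m_c), \tag{21}
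$$

where

$$
g=\frac{P_{t_*}^*\eta-L^*\bar\eta}\nu,\qquad\bar\eta=\Delta\sum_{k=0}^{k_0-1}P_{k\Delta}^*\eta .
$$

*Step 3: growth of $g$.* By Lemma 3(a), both $P_{t_*}^*\eta$ and $\bar\eta$ have norm at most $K\|\mu\|_r$ in $\mathbb B_r$. A derivative of $g$ of order at most $d$ is a finite sum of products, each consisting of:

- a coefficient of at most linear growth;
- one ratio $\partial^\alpha P_{t_*}^*\eta/\nu$ or $\partial^\alpha\bar\eta/\nu$, with $|\alpha|\le d+2$;
- at most $d$ ratios $\partial^\alpha\nu/\nu$, with $|\alpha|\le d$.

Since $\nu\in\mathbb B_r$, Lemma 3(c) applies to all these ratios. Each product is therefore bounded by $K\|\mu\|_r\langle x\rangle\nu^{-(d+1)(2d+6)/r}$. By (9) and (17), $g$ belongs to $K\|\mu\|_r\,\mathcal G_\epsilon$.

Finally, the average in (2) equals $\int\mu\cdot(c-c_0)\,dx$ with $\mu=(-1)^{|\alpha|}\partial^\alpha\{FP_t^*(G\nu)\}$. These functions are bounded in $\mathbb B_r$ by Lemma 3(d), so (21) proves the proposition. ∎

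### 5.4. Proof of the rate and consistency of $\tilde c$ (Proposition 3)

(a) Take $\varpi=e^{\epsilon|x|^2}$. By the reproducing property,

$$
Q_n(c)=\sup_{\|g\|_{\mathbb H_\varpi}\le1}\Big|\frac1T\sum_{i<n}g(X_i)\cdot R_i(c)\Big|.
$$

The $R_i(c_0)$ are martingale differences with $L^4$ norm at most $K\sqrt\Delta$. Lemma 4(a) gives $Q_n(c_0)=O_P(T^{-1/2})$. Since $R_i(c_0)-R_i(c)=\Delta m_c(X_i)$,

$$
\sup_{\|g\|_{\mathbb H_\varpi}\le1}|\nu_n(g\cdot m_{\tilde c})|\le2Q_n(c_0)+1/n=O_P(T^{-1/2}). \tag{22}
$$

By (6), the functions $m_c$ form a bounded family in $\mathcal P$. By (14), both $\mathcal G_\epsilon$ and $\{g\cdot m_c:g\in\mathcal G_\epsilon,\ c\in\mathcal C\}$ are bounded in $\mathbb H_\varpi$, uniformly in $\Delta$. Hence (22) and Lemma 4(b) yield

$$
\sup_{g\in\mathcal G_\epsilon}|\nu(g\cdot m_{\tilde c})|=O_P(T^{-1/2}).
$$

Proposition 2 completes the proof of (a).

(b) We first show that

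$$
\nu\{F\cdot(\tilde c-c_0)\}\xrightarrow{P}0\qquad\text{for every }F\in C_c^\infty. \tag{23}
$$

In the setting of (a), this is a special case of (a).

For Definition 2, we have $P_\Delta f-f-\Delta Lf=O(\Delta^2)$ in $L^1(\nu)$, so $Q_n(c_0)=O_P(T^{-1/2}+\Delta)$. As in (22), it follows that $\nu_n\{g\cdot M_0(\tilde c-c_0)\}\to0$ in probability for $g\in C_c^\infty$. The matrix $M_0$ does not depend on $c$ and has a smooth left inverse, so we may take $g=(M_0^+)^\top F$. The family $\{F\cdot(c-c_0):c\in\mathcal C\}$ is totally bounded in the supremum norm. Thus $\nu_n-\nu$ tends to zero uniformly on it, and (23) follows.

By the Arzelà–Ascoli theorem, $\mathcal C$ is relatively compact for locally uniform convergence of all derivatives. Because $\nu$ has full support, the continuous functionals in (23) separate $c_0$ from every other point of the closure. By compactness, finitely many of them separate $c_0$ from the complement of any given open neighbourhood. Hence $\tilde c\to c_0$ in probability. A continuous one-to-one parametrization on a compact set has a continuous inverse, so the preliminary parameter values are consistent. ∎

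### 5.5. Proof of asymptotic normality (Theorems 1 and 2)

Put $\rho_1=\sqrt{n/\Delta}$, $\rho_2=\sqrt{n\Delta}$ and $\rho_3=\rho_4=\sqrt n$. Let $\Psi_k^0$ denote $\Psi_k$ at the true parameters, and set

$$
\bar Z_i^k=Z_{c_0}^k(\Delta;X_i,X_{i+1})-\zeta_{c_0}^k(\Delta,X_i).
$$

For Theorem 2, sums stop at $n-J\ell$. This has no effect on the limits, because $\ell/n\to0$.

*Step 1: the martingale part.* The $\tilde w_k$ lie in a fixed bounded subset of $\mathcal P$ and converge locally to $w_k$, with all derivatives, by Proposition 3. By (14), $\|\tilde w_k-w_k\|_{\mathbb H_\varpi}\to0$ in probability for $\varpi=\langle x\rangle^l$ with $l$ large. Lemma 4(a) and (3) give

$$
\frac{\rho_k}n\sum_i\tilde w_k(X_i)\bar Z_i^k=\frac{\rho_k}n\sum_iw_k(X_i)\bar Z_i^k+o_P(1). \tag{24}
$$

On the right, we may replace $\rho_kn^{-1/2}\bar Z_i^k$ by the corresponding leading term in (3). The error is a martingale of $L^2$ norm $O(\sqrt\Delta)$.

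The four leading terms are conditionally centred and mutually uncorrelated. For symmetric matrices $E$ and $E'$, the conditional covariance of $z^\top Ez$ and $z^\top E'z$ is $2\operatorname{tr}(ECE'C)$. The same formula holds for $\sqrt{12}\,z'$, with $S$ in place of $C$. By ergodicity, the conditional covariance matrix of the sums therefore tends to $\operatorname{diag}(I_1,I_2,I_3,I_4)$, restricted to the blocks that are defined. The fourth moments of the summands add up to $O(1/n)$. By the martingale central limit theorem, the variables (24) converge jointly to independent $\mathcal N(0,I_k)$ vectors.

*Step 2: the centring error in Theorem 1.* The difference between $\rho_k\Psi_k^0$ and the left side of (24) is

$$
-\rho_k\Delta^{e_k}\,\nu_n\big[\tilde w_k\,\Delta^{-e_k}\{\zeta_{\tilde c}^k(\Delta,\cdot)-\zeta_{c_0}^k(\Delta,\cdot)\}\big].
$$

By Proposition 1(b), the function in square brackets lies in a fixed bounded subset of $\mathcal P$. By Lemma 4(b), replacing $\nu_n$ by $\nu$ changes its average by $O_P(T^{-1/2})$. Its $\nu$-average is $O_P(T^{-1/2})$ by Propositions 1(b) and 3(a).

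The whole expression is thus $O_P(\rho_k\Delta^{e_k}T^{-1/2})$. This is $O_P(\Delta)$ for $k=1,2$ and $O_P(\sqrt\Delta)$ for $k=3,4$. It tends to zero whatever the relation between $n$ and $\Delta$.

*Step 3: the centring error in Theorem 2.* Put $h_j=j\ell\Delta=O(\sqrt\Delta)$. Lagrange interpolation of the smooth map $h\mapsto h^{-e_k}\zeta_{c_0}^k(h,\cdot)$ at $h_1,\dots,h_J$ gives

$$
\Big\|\zeta_{c_0}^k(\Delta,\cdot)-\sum_{j=1}^J\lambda_{kj}\zeta_{c_0}^k(h_j,\cdot)\Big\|_{L^2(\nu)}\le K\Delta^{e_k+J/2}.
$$

Since $\rho_k\Delta^{e_k}\le\sqrt n\,\Delta$, the conditional means contribute $O_P\{(n\Delta^{J+2})^{1/2}\}=o_P(1)$ to $\rho_k\Psi_k^0$.

For the centred residuals at lag $j\ell$, apply Lemma 4(a), with (3) and $|\lambda_{kj}|\le K\ell^{-e_k}$. Their contribution is $O_P(\ell^{-1})$ for $k=1,2$ and $O_P(\ell^{-1/2})$ for $k=3,4$.

In both theorems, therefore, the $\rho_k\Psi_k^0$ converge jointly to independent $\mathcal N(0,I_k)$ vectors.

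*Step 4: the roots.* By ergodicity, convergence of the weights and the bounds on the second parameter derivatives,

$$
\partial_\psi\Psi_1(\psi)\xrightarrow{P}-\nu\{w_1\,\partial_\psi a(\cdot;\psi)\},
$$

uniformly on a ball around $\psi_0$. For Theorem 2, the lagged terms are negligible here because $\lambda_{kj}\to0$. The limit is continuous and equals $-I_1$ at $\psi_0$.

Hence, with probability tending to one, $\psi\mapsto\psi+I_1^{-1}\Psi_1(\psi)$ is a contraction of a fixed smaller ball into itself. Its fixed point is the only root in that ball, and it tends to $\psi_0$. Since $\tilde\psi$ is consistent, this root is $\hat\psi$ with probability tending to one. Taylor's formula gives

$$
\rho_1(\hat\psi-\psi_0)=I_1^{-1}\rho_1\Psi_1^0+o_P(1).
$$

The same argument applies to $\Psi_2$ and $\Psi_3$. This proves (a), (b) and (c).

*Step 5: the effect of $\hat\psi$ on $\hat\sigma$.* Let $\delta_n=\hat\psi-\psi_0=O_P(\sqrt{\Delta/n})$, and let $h$ be $\Delta$ or one of the $h_j$. By Taylor's formula and (3), replacing $\psi_0$ by $\hat\psi$ changes the $i$th residual $Z^4$ with step $h$ by

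$$
-\frac{12}h\big[Z^1\{\partial_\psi a(X_i)\delta_n\}^\top+\{\partial_\psi a(X_i)\delta_n\}(Z^1)^\top\big]+O\big(|\delta_n|+|\delta_n|^2/h\big).
$$

Here $Z^1$ and $\partial_\psi a$ are taken at $\psi_0$, and the factor implicit in the remainder has bounded moments. Since $h\ge\Delta$, the remainder contributes $o_P(n^{-1/2})$ to $\Psi_4$.

The main term contributes $h^{-1/2}\delta_n=O_P(n^{-1/2})$, multiplied by weighted averages of $h^{-1/2}Z^1$. By Lemma 4(a) and Proposition 1(a), these averages are $O_P\{(h/T)^{1/2}+h^{3/2}\}=o_P(1)$. Thus

$$
\sqrt n\,\{\Psi_4(\hat\psi,\sigma_0)-\Psi_4^0\}\xrightarrow{P}0.
$$

The argument of Step 4 now applies to $\sigma\mapsto\Psi_3(\sigma)+\Psi_4(\hat\psi,\sigma)$, whose limiting derivative at $\sigma_0$ is $-(I_3+I_4)$. It gives

$$
\sqrt n\,(\hat\sigma-\sigma_0)=(I_3+I_4)^{-1}\sqrt n\,(\Psi_3^0+\Psi_4^0)+o_P(1),
$$

which proves (d). Joint convergence and independence follow from these expansions and Step 1. ∎
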